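# Reversible Sequences and Data Processing Inequalities for All Turing Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Case proved data processing inequalities for mutual dimension under reductions with linearly bounded use, and reverse inequalities under uniquely yielding reductions with linearly bounded yield. We construct a class of binary sequences, of Hausdorff dimension 1, for which no restriction on the reduction is needed. If $X$ is in this class and $Z$ is Turing reducible to $X$, then there is a constant $\alpha$, depending on $X$ and $Z$, such that every sequence $Y$ satisfies
$$mdim(Z:Y)\le \alpha\cdot mdim(X:Y)\quad\text{and}\quad Mdim(Z:Y)\le \alpha\cdot Mdim(X:Y).$$
If $Z$ has positive dimension, the same inequalities hold with $X$ and $Z$ exchanged.

These inequalities come from a structure theorem. Every sequence computable from $X$ is computable from $X$ with linear use, and every such sequence of positive dimension computes $X$ with linear use. Almost every sequence can be brought into the class by changing an arbitrarily small positive fraction of its bits. We also show that $\alpha$ cannot be made independent of $Z$, and that no sequence of strong dimension 1 satisfies these inequalities for all $Z$.

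## 1 Introduction

Mutual dimension was introduced by Case and Lutz [4, 5] to measure the rate at which two infinite objects share algorithmic information. Its behavior under computation was studied by Case [3]. He showed that a reduction with use at most $\alpha n+O(1)$, where $\alpha\ge1$, raises the lower and upper mutual dimensions by a factor of at most $\alpha$. He also introduced the *yield* of a Turing functional, and showed that a uniquely yielding reduction with yield at most $\alpha n+O(1)$ lowers them by a factor of at most $\alpha$.

Both conclusions fail for arbitrary reductions from a random sequence $R$. If $Z[n]=R[n^2]$, then $Mdim(R:Z)=0$ and $mdim(Z:Z)=1$. If $Z$ and $Y$ are the even and odd bits of $R$, then $mdim(R:Y)=1/2$ and $Mdim(Z:Y)=0$. The first example reads far ahead, and the second discards information. It seems that any sequence with a positive density of information should allow both operations. We show that there are sequences of dimension arbitrarily close to 1 for which neither operation changes mutual dimension by more than a constant factor, as long as the output has positive dimension.

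Say that $Z$ is *reversibly reducible* to $X$ if there are Turing functionals $\Gamma,\Psi$ and a constant $C$ such that $\Gamma^X=Z$, $\Psi^Z=X$, and, for all $n$,
$$\gamma^X_{use}(n)\le C\big(\psi^Z_{yield}(n)+\log(n+2)\big).\tag{1.1}$$
Up to a logarithmic term, the first $n$ bits of $Z$ then give back a constant fraction of the prefix of $X$ that was read to produce them. We call $X$ *reversible* if $dim(X)>0$ and every noncomputable $Z\le_T X$ is reversibly reducible to $X$.

In section 3, we prove our main theorem. For every $\varepsilon\in(0,1)$, there is a compact set of Hausdorff dimension at least $1-\varepsilon$ whose members are all reversible and have dimension at least $1-\varepsilon$. Almost every sequence agrees with some member of this set outside a set of positions of upper density at most $\varepsilon$.

In section 4, we derive the data processing inequalities. If $X$ is reversible, then every $Z\le_T X$ is computable from $X$ with linear use. If also $dim(Z)>0$, then $X$ is computable from $Z$ with linear use. In that case there is an $\alpha$ such that, for all $Y$,
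$$\alpha^{-1}\,mdim(X:Y)\le mdim(Z:Y)\le\alpha\cdot mdim(X:Y)$$
and
$$\alpha^{-1}\,Mdim(X:Y)\le Mdim(Z:Y)\le\alpha\cdot Mdim(X:Y).$$
For example, let $X$ be reversible with $dim(X)>0.999$. Then $X[n^2]$ can be computed from the first $O(n)$ bits of $X$. Moreover, $X\upharpoonright n$ can be computed from the first $O(n)$ bits of the subsequence $X[0]X[1000]X[2000]\cdots$.

In section 5, we show that three features of these results are unavoidable. The constant $\alpha$ must depend on $Z$, the sequence $X$ cannot have strong dimension 1, and the logarithm in (1.1) cannot be replaced by $o(\log n)$.

The closest earlier work concerns minimal Turing degrees, since every reversible sequence has minimal degree. Kumabe and Lewis [10] used bushy trees to build a diagonally noncomputable function of minimal degree. Their method was developed by Khan and Miller [9], who raised the question of the Hausdorff dimension of the minimal degrees, and by Liu [12]. A recent preprint [6] obtains a sequence of minimal degree and dimension 1. We therefore do not claim minimal degrees of large dimension as new. Minimality says that $Z$ computes $X$, but not at what rate, and it does not give data processing inequalities. Indeed, by Theorem 5.2 they fail for the dimension 1 sequence of [6].

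Two other results are related to the forward inequality. Calude and Zimand [2] observed that a reduction with polynomial use cannot produce a sequence that is nontrivially independent of its oracle. Máthé [13] proved a classical counterpart of our linear use bound for a single map: a measurable function on $[0,1]$ is $\beta$-Hölder on some set of dimension $1-\beta$.

Our forcing framework, with partial computable trees and noneffective sets of forbidden nodes, is taken from [9]. We also use random binning, familiar from source coding [7], and blockwise concentration of measure, as in [8]. The main new step is the Bounded Delay Splitting Lemma. It makes the output reveal each block of the input before the output depends on much later blocks, up to the logarithmic allowance in (1.1). Its total cost over all blocks is an arbitrarily small amount of dimension.

## 2 Preliminaries

All strings and sequences are binary, and logarithms have base 2. We write $\mathbf C$ for the space of infinite sequences, with the uniform measure and the usual metric, and $\dim_H$ for Hausdorff dimension. The empty string is $\lambda$, the prefix relation is $\sqsubseteq$, and $[w]$ is the set of sequences extending $w$. We write $X\upharpoonright n$ for the first $n$ bits of $X$. For a string $w$ with $|w|\le n$, we put $w\upharpoonright n=w$.

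Let $K$ be prefix-free Kolmogorov complexity, and let $I(u:w)=K(w)-K(w\mid u)$. For strings of length at most $N$, we have the standard relations [11]
$$K(u,w)=K(u)+K(w\mid u)+O(\log N)\tag{2.1}$$
and
$$I(u':w')\le I(u:w)+K(u'\mid u)+K(w'\mid w)+O(\log N).\tag{2.2}$$
The *dimension* $dim(X)$ and *strong dimension* $Dim(X)$ are the lower and upper limits of $K(X\upharpoonright n)/n$ [1, 14]. The *mutual dimensions* $mdim(X:Y)$ and $Mdim(X:Y)$ are the lower and upper limits of $I(X\upharpoonright n:Y\upharpoonright n)/n$.

Our conventions for Turing functionals follow [3]. We write $\Gamma^X=Z$ if $\Gamma^X(n)=Z\upharpoonright n$ for all $n$. The *use* $\gamma^X_{use}(n)$ is the length of the shortest prefix of $X$ containing every position queried on input $n$. The use is *linear* if it is at most $\alpha(n+1)$ for some constant $\alpha$. A computation with a finite oracle diverges if it queries a position outside that oracle. The *yield* of $\Psi$ with oracle $Z$ is
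$$\psi^Z_{yield}(n)=\min\{n'\mid \Psi^{Z\upharpoonright n}(n')\uparrow\}.$$
It is nondecreasing in $n$, and it is finite whenever $\Psi^Z$ is a noncomputable sequence.

An *operator* is a total computable map $\Phi$ from strings to strings that preserves $\sqsubseteq$. We write $\Phi(X)$ for the finite or infinite limit of the strings $\Phi(X\upharpoonright n)$. There are countably many operators, and $Z\le_T X$ if and only if $Z=\Phi(X)$ for one of them.

## 3 Bushy Trees and the Existence of Reversible Sequences

We begin with two lemmas about trees.

**Definition.** A *node of level $k$* is a string of length $\ell_k=(4^k-1)/3$. The *children* of such a node $\sigma$ are the strings $\sigma u$ with $|u|=4^k$. A *tree with root $\sigma$* is a nonempty set of nodes extending $\sigma$ that contains, with any node $\tau$, all nodes $\rho$ with $\sigma\sqsubseteq\rho\sqsubseteq\tau$.

We write $T_\tau$ for the set of nodes of $T$ extending $\tau$, and $[T]$ for the set of infinite paths through $T$. The *random walk* on a tree starts at the root and repeatedly moves to a uniformly chosen child, stopping if it reaches a leaf.

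**Definition.** Let $g$ be a positive function. A tree is *$g$-bushy* if each of its non-leaves of level $i$ has at least $g(i)$ children in the tree. A set $D$ of nodes is *$g$-big above $\sigma$* if some finite $g$-bushy tree with root $\sigma$ has all its leaves in $D$. Otherwise $D$ is *$g$-small above $\sigma$*.

If $\sigma$ and $D$ lie in a tree $T$, then so does any tree witnessing bigness. The following lemma is standard [9].

**Lemma 3.1.** *Let $\sigma$ have level $k$.*

1. *If $D\cup D'$ is $2g$-big above $\sigma$, then $D$ or $D'$ is $g$-big above $\sigma$.*
2. *If $D$ is $g$-small above $\sigma$, then $\sigma\notin D$, and $D$ is $g$-big above fewer than $g(k)$ children of $\sigma$.*

*Proof.* For (1), label each leaf of a witnessing tree by a set containing it. Working toward the root, give each node a label carried by at least half of its children. Following the label of the root gives the required tree. For (2), if $\sigma\in D$, then $\{\sigma\}$ witnesses bigness. Witnesses above at least $g(k)$ children would also combine into a witness above $\sigma$. ∎

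Suppose that $G$ is a tree with root $\sigma$ and that $D$ is $g$-small above $\sigma$. Let $G\ominus_g D$ be the tree of all $\tau\in G$ such that $D$ is $g$-small above every node $\rho$ with $\sigma\sqsubseteq\rho\sqsubseteq\tau$. By Lemma 3.1, this tree is disjoint from $D$, and each of its nodes of level $i$ has lost fewer than $g(i)$ of its children in $G$.

**Lemma 3.2.** *Let $F$ be a finite tree whose root has level at least 1. Suppose that the random walk on $F$ ends in a set $D$ with probability at least $p>0$. Then $F$ has a subtree with the same root, whose leaves are leaves of $F$ in $D$, and in which each non-leaf of level $i$ keeps at least a fraction $p2^{-i}$ of its children.*

*Proof.* Call a leaf *live* if it is in $D$. Call a non-leaf of level $i$ live if at least a fraction $p2^{-i}$ of its children are live.

From a node of level $i$ that is not live, the walk ends in $D$ with probability less than $2p2^{-i}$. This is clear for leaves. For a non-leaf, induction shows that the probability is less than $p2^{-i}+2p2^{-i-1}$.

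The root is therefore live. Keep the nodes that can be reached from it through live nodes. ∎

We now define the forcing conditions. Put $e_r(i)=2^{r4^i}$.

**Definition.** A *condition* is a tuple $(T,G,a,b)$ with the following properties.

1. The numbers $0<b<a\le1$ are rational.
2. The trees $G\subseteq T$ have the same root, whose level $k$ satisfies $(a-b)4^k\ge1$.
3. The tree $T$ is computably enumerable.
4. Each node of $G$ of level $i$ has at least $e_a(i)$ children in $T$, and fewer than $e_b(i)$ children in $T\setminus G$.

The condition *settles* an operator $\Phi$ if, for every $X\in[G]$, the output $\Phi(X)$ is finite, computable, or reversibly reducible to $X$.

No effectiveness is required of $G$. Since $e_a\ge2e_b$ at the levels of $G$, this tree has no leaves and is $e_b$-bushy.

For Lemmas 3.3–3.6, fix an operator $\Phi$ and a condition $(T,G,a,b)$. Put
$$\delta=(a-b)/6,\qquad m=b+4\delta,$$
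and fix an integer $c$ with $2^c\delta\ge12$. In particular, $c\ge7$. Assume that the root $\sigma_*$ of the condition has level $k_0\ge c$. Then $e_\delta(i)\ge4$ for all $i\ge k_0$.

For $n\in\mathbb N$ and $Z\in\mathbf C$, let
$$D_n=\{\rho\in T\mid |\Phi(\rho)|\ge n\},\qquad N_Z=\{\rho\in T\mid \Phi(\rho)\not\sqsubseteq Z\}.$$
Call a node $\tau\in G$ *degenerate* if some $D_n$ is $2e_m$-small above $\tau$ or some $N_Z$ is $e_m$-small above $\tau$.

**Lemma 3.3.** *Every degenerate node $\tau$ is the root of a condition $(T_\tau,G',a,b+5\delta)$ that settles $\Phi$ and has $G'\subseteq G$.*

*Proof.* If some $D_n$ is $2e_m$-small above $\tau$, let $G'=G_\tau\ominus_{2e_m}D_n$. Then $\Phi(X)$ is finite for all $X\in[G']$.

Otherwise, choose $Z$ such that $N_Z$ is $e_m$-small above $\tau$, and let $G'=G_\tau\ominus_{e_m}N_Z$. For $X\in[G']$, the output $\Phi(X)$ is finite or equal to $Z$. We claim that $Z$ is computable. Given $n$, search for a bit $j$ and a finite $e_m$-bushy subtree of $T$ with root $\tau$ such that $\Phi(\rho)[n]=j$ at every leaf $\rho$. The search succeeds by Lemma 3.1, because $D_{n+1}$ is $2e_m$-big above $\tau$. Since $N_Z$ is small, $j=Z[n]$.

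In both cases, a node of $G'$ of level $i$ has fewer than $e_b(i)+2e_m(i)\le e_{b+5\delta}(i)$ children in $T\setminus G'$. The other requirements on a condition are immediate. ∎

For Lemmas 3.4–3.6, assume that the set $D$ of degenerate nodes is $e_b$-small above $\sigma_*$, and put
$$G_1=G\ominus_{e_b}D.$$
No node of $G_1$ is degenerate, and each of its nodes of level $i$ has fewer than $2e_b(i)$ children in $T\setminus G_1$. In particular, $G_1$ has no leaves and is $(e_m/2)$-bushy.

**Lemma 3.4.** *Let $\rho\in G_1$.*

1. *Let $F\subseteq T$ be a finite $g$-bushy tree with root $\rho$, where $g\ge4e_b$ at the levels of $F$. Then $F\cap G_1$ is $(g/2)$-bushy, and its leaves are leaves of $F$.*
2. *For each finite $A\subseteq\mathbf C$, there is an $(e_m/2)$-bushy tree $S\subseteq G_1$, with root $\rho$ and no leaves, such that $\Phi(X)\in\mathbf C\setminus A$ for all $X\in[S]$.*

*Proof.* In (1), each non-leaf of $F$ that lies in $G_1$ loses fewer than half of its children.

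By (1) and nondegeneracy, each of the sets $N_Z\cap G_1$ and $D_n\cap G_1$ is $(e_m/2)$-big above every node of $G_1$. Start with the tree $\{\rho\}$. For each $Z\in A$ in turn, attach to every current leaf a tree witnessing the bigness of $N_Z\cap G_1$. Then do the same for $D_1\cap G_1,D_2\cap G_1,\ldots$. Every leaf is eventually extended, because its output is finite. The union of these finite trees satisfies (2). ∎

We will process one block of the input at a time. Each step imposes restrictions on later levels, and the following functions record how much branching remains before step $k$. Put
$$g_k(i)=2^{\,m4^i-\delta2^{i+k}},\qquad q_k=2^{4^k},\qquad Q_k=2^{4^{k+c}}.$$
For $i\ge k\ge k_0$, we have $4e_b(i)\le e_{m-\delta}(i)\le g_k(i)\le e_m(i)$.

The *width* of a set of strings is the largest number of its members having the same length. For a finite prefix-closed set $H$, let $\partial H$ be the set of $\sqsubseteq$-minimal strings outside $H$. This set is finite, and every sequence extends exactly one of its members.

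**Definition.** Let $\sigma\in T$ have level $k$. A *plan* at $\sigma$ is a pair $(F,H)$, where $F\subseteq T$ is a finite $g_k$-bushy tree with root $\sigma$ and $H$ is a finite prefix-closed set of width at most $Q_k^2$. A *refinement* of this plan is a triple $(F',H',\chi)$ with the following properties.

- **(R1)** $F'\subseteq T$ is a finite $g_{k+1}$-bushy tree with root $\sigma$. Each of its leaves has level at least $k+3c$ and extends a leaf of $F$.
- **(R2)** $H'\supseteq H$ is finite and prefix-closed, with width at most $Q_{k+1}^2$, and $\chi$ maps $\partial H'$ into $\{0,1\}^{4^k}$.
- **(R3)** For each leaf $\rho$ of $F'$, the output $\Phi(\rho)$ extends a string $z(\rho)\in\partial H'$, and $\sigma\chi(z(\rho))\sqsubseteq\rho$.
- **(R4)** If leaves $\rho,\rho'$ of $F'$ extend the same node of level $k+3c$, then $z(\rho)\upharpoonright q_k=z(\rho')\upharpoonright q_k$.

Property (R3) says that the output reveals the next input block when it leaves $H'$. Property (R4) says that the output up to that point, truncated to $q_k$ bits, is determined by the next $3c$ input blocks. We now prove the main technical lemma.

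**Lemma 3.5 (Bounded Delay Splitting Lemma).** *Every plan at a node of $G_1$ has a refinement.*

*Proof.* Let $(F,H)$ be a plan at a node $\sigma\in G_1$ of level $k$. Write $q=q_k$, $Q=Q_k$, and $\theta=Q^{-3}$. Note that $Q\ge8q$ and $Q_{k+1}=Q^4$.

By Lemma 3.4, the tree $F\cap G_1$ is $(g_k/2)$-bushy, and its leaves are leaves of $F$. Extend it inside $G_1$ to a finite $(g_k/2)$-bushy tree $F_0$ whose leaves all have level at least $k+3c$. Let $L$ be the set of nodes of $F_0$ of level $k+c$. Then $1\le|L|\le Q$.

*Step 1: Output distributions with small atoms.* Fix $\tau\in L$, and let $M=2Q^3$. We define trees $S_{\tau,j}$ and probability measures $\nu_{\tau,j}$ on $\mathbf C$ by recursion on $j=1,\ldots,M$.

Let $A_j$ be the finite set of sequences $Z$ such that $\nu_{\tau,j'}(\{Z\})\ge\theta/2$ for some $j'<j$. Obtain $S_{\tau,j}$ from $(F_0)_\tau$ by attaching to each leaf the tree given by Lemma 3.4(2) for $A_j$. This tree is $(g_k/2)$-bushy and has no leaves. Let $\nu_{\tau,j}$ be the distribution of $\Phi(X)$, where $X$ is the path of the random walk on $S_{\tau,j}$.

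Since $\nu_{\tau,j}(A_j)=0$, each sequence has mass at least $\theta/2$ under at most one of these $M$ measures. Their average $\nu_\tau$ therefore satisfies
$$\nu_\tau(\{Z\})<\theta/2+1/M=\theta\qquad\text{for all }Z\in\mathbf C.\tag{3.1}$$

*Step 2: The set $H'$.* For $\tau\in L$, let $H_\tau=\{z\mid\nu_\tau([z])\ge\theta\}$. This set is prefix-closed, contains $\lambda$, and has width at most $Q^3$. By (3.1) it has no infinite path, so it is finite by König's lemma. Put
$$H'=H\cup\bigcup_{\tau\in L}H_\tau.$$
Its width is at most $Q^2+Q^4\le Q^8=Q_{k+1}^2$. Also, $\nu_\tau([z])<\theta$ for all $z\in\partial H'$ and $\tau\in L$.

*Step 3: Revealing the next block.* For $\tau\in L$, let $u_\tau$ be the string of length $4^k$ with $\sigma u_\tau\sqsubseteq\tau$. Choose the values $\chi(z)$, for $z\in\partial H'$, independently and uniformly from $\{0,1\}^{4^k}$. The random variable
$$W_\tau=\sum_{z\in\partial H':\ \chi(z)=u_\tau}\nu_\tau([z])$$
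has mean $1/q$ and variance at most $\theta/q$. By Chebyshev's inequality,
$$\Pr[W_\tau<1/(2q)]\le4q\theta.$$
Since $4q\theta|L|<1$, we may fix $\chi$ so that $W_\tau\ge1/(2q)$ for every $\tau\in L$.

For each $\tau$, choose $j$ such that the corresponding sum for $\nu_{\tau,j}$ is at least $1/(2q)$. The output is infinite on every path through $S_{\tau,j}$. By compactness, we can cut this tree off at a level beyond all nodes of $F_0$ at which every output has left $H'$. Thus $z(\rho)$ is defined at every leaf $\rho$.

The random walk on this finite tree ends at a leaf with $\chi(z(\rho))=u_\tau$ with probability at least $1/(2q)$. Apply Lemma 3.2 to keep only such leaves, and replace $(F_0)_\tau$ by the resulting tree. Doing this for all $\tau\in L$ gives a tree $F_1$ that satisfies (R3).

*Step 4: Determining the output.* Each string $z(\rho)\upharpoonright q$ is a one-bit extension of a member of $H'$ of length less than $q$. There are therefore at most $2qQ^8\le Q^9$ possible values.

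For each node $\pi\in F_1$ of level $k+3c$, some value has probability at least $Q^{-9}$ under the random walk on $(F_1)_\pi$. Apply Lemma 3.2 above each such $\pi$ to keep only leaves with that value. The resulting tree $F'$ satisfies (R3) and (R4), and its leaves are as required in (R1).

*Step 5: The remaining branching.* Consider a non-leaf of $F'$ of level $i\ge k$. Relative to $g_k(i)$, the lower bound on its number of children has been divided by the following factors:

- $2$, in forming $F_0$ and the trees $S_{\tau,j}$;
- $2q\cdot2^i$ in Step 3, only if $i\ge k+c$;
- $Q^9\cdot2^i$ in Step 4, only if $i\ge k+3c$.

Put $B=2^{i+k-c}$. Since $k\ge c$, we have $2+2i\le2B$. If $i\ge k+c$, then $\log q=4^k\le B$. If $i\ge k+3c$, then $\log Q=4^{k+c}\le B$. The logarithm of the product of the applicable factors is thus at most
$$12B\le\delta2^{i+k}=\log\frac{g_k(i)}{g_{k+1}(i)}.$$
Hence $F'$ is $g_{k+1}$-bushy. ∎

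This proof is not effective. However, a refinement is a finite object, and it can be found by search.

**Lemma 3.6.** *There is a condition $(T',G',b+2\delta,b+\delta)$ with root $\sigma_*$ that settles $\Phi$ and has $G'\subseteq G$.*

*Proof.* Being a refinement of a given plan is a computably enumerable property. Indeed, $F'\subseteq T$ is computably enumerable, and the other requirements are decidable.

We enumerate $T'$ together with a plan at each of its nodes. The root receives the plan $(\{\sigma_*\},\emptyset)$. When a node $\sigma$ receives a plan, we begin a search for a refinement. If the search finds $(F',H',\chi)$, we put each child $\tau$ of $\sigma$ in $F'$ into $T'$, with the plan $(F'_\tau,H')$.

Let $G'=T'\cap G_1$. By Lemma 3.5, the search succeeds at every node of $G'$. Such a node, of level $k$, has at least $g_{k+1}(k)=e_{b+2\delta}(k)$ children in $T'$. Since $T'\subseteq T$, fewer than $2e_b(k)\le e_{b+\delta}(k)$ of them lie outside $G'$. Thus we have a condition.

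Suppose that $X\in[G']$ and that $Z=\Phi(X)$ is infinite and noncomputable. For $k\ge k_0$, let $\sigma_k=X\upharpoonright\ell_k$, and let $(F^k,H^k,\chi^k)$ be the refinement found at $\sigma_k$. This refinement can be computed from $\sigma_k$.

We first check that $X$ extends a leaf of each $F^k$. By (R1) and induction, every leaf of $F^j$, for $j\ge k$, extends a leaf of $F^k$. Take $j$ beyond the height of $F^k$. A leaf of $F^j$ then extends both $\sigma_j$ and a shorter leaf of $F^k$, so the latter is a prefix of $X$.

Let $z_k$ be the prefix of $Z$ in $\partial H^k$. By (R3),
$$\sigma_{k+1}=\sigma_k\chi^k(z_k).\tag{3.2}$$
Since $H^k\subseteq H^{k+1}$, the lengths $|z_k|$ are nondecreasing. They are unbounded, since otherwise (3.2) would make $X$, and hence $Z$, computable.

Define $\Psi^Z(n')$ as follows. Starting from $\sigma_*$, use (3.2) repeatedly until a node of length at least $n'$ is obtained, and output its first $n'$ bits. Then $\Psi^Z=X$.

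Given $n$, let $j\ge k_0$ be least such that $|z_j|>n$. The oracle $Z\upharpoonright n$ suffices to obtain $\sigma_j$, so
$$\psi^Z_{yield}(n)\ge\ell_j+1\ge4^j/3.\tag{3.3}$$

Define $\Gamma^X(n)$ as follows. For $k=k_0,k_0+1,\ldots$, read $\sigma_{k+3c}$, choose a leaf $\rho$ of $F^k$ extending it, and compute $z(\rho)\upharpoonright q_k$. By (R4), this string is $z_k\upharpoonright q_k$. As soon as it has length at least $n$, output its first $n$ bits. Then $\Gamma^X=Z$.

Let $j'\ge0$ be least such that $4^{j'}\ge\log(n+2)$. For $k=\max\{j,j'\}$, both $|z_k|$ and $q_k$ exceed $n$, so the computation has halted by this stage. By (3.3),
$$\gamma^X_{use}(n)\le4^{3c}\max\{4^j,4^{j'}\}\le4^{3c+1}\big(\psi^Z_{yield}(n)+\log(n+2)\big).$$
Thus $Z$ is reversibly reducible to $X$. ∎

We next settle all operators on a single tree.

**Lemma 3.7.** *For every rational $s\in(0,1)$, there is an $e_s$-bushy tree $S$, with root $\lambda$ and no leaves, such that, for all $X\in[S]$, every noncomputable $Z\le_T X$ is reversibly reducible to $X$.*

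*Proof.* We build an increasing sequence of finite $e_s$-bushy trees. Each leaf is the root of an assigned condition $(T,G,a,b)$ with $b\ge s$.

Begin with all nodes up to a level $k$ such that $(1-s)4^k\ge1$. Assign to each leaf the condition $(T,T,1,s)$, where $T$ consists of all nodes extending that leaf.

Treat the operators one at a time. Given $\Phi$ and a leaf with condition $(T,G,a,b)$, choose $c$ as above. Extend the leaf by all nodes of $G$ up to some strictly higher level $k_0\ge c$. Each new leaf $\sigma_*$ is the root of the condition $(T_{\sigma_*},G_{\sigma_*},a,b)$. There are two cases.

- If the degenerate nodes are $e_b$-big above $\sigma_*$, attach a witnessing tree, and assign conditions to its leaves by Lemma 3.3.
- Otherwise, assign to $\sigma_*$ the condition of Lemma 3.6.

In either case, the added nodes and the second components of the new conditions lie in $G$. The parameter $b$ does not decrease, and each new condition settles $\Phi$.

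Let $S$ be the union of these finite trees. For each $X\in[S]$ and each operator $\Phi$, there is a condition $(T',G',a',b')$ settling $\Phi$ with $X\in[G']$. This proves the lemma. ∎

We can now prove our main theorem.

**Theorem 3.8.** *For every $\varepsilon\in(0,1)$, there is a compact set $E\subseteq\mathbf C$ with the following properties.*

1. *Every $X\in E$ is reversible and has $dim(X)\ge1-\varepsilon$.*
2. *$\dim_H(E)\ge1-\varepsilon$.*
3. *For almost every $R\in\mathbf C$, there is an $X\in E$ such that*
$$\limsup_{n\to\infty}\frac{|\{i<n\mid X[i]\ne R[i]\}|}{n}\le\varepsilon.$$

*In particular, the set of reversible sequences has Hausdorff dimension 1.*

*Proof.* Choose a rational $\eta$ with $0<\eta\le\varepsilon/8$. Let $s=1-\eta^2$, and take $S$ from Lemma 3.7. At each node $\sigma$ of level $k$, delete the children $\sigma u$ with $K(u\mid\sigma)<s4^k-1$, together with their extensions. By Kraft's inequality, fewer than $e_s(k)/2$ children are deleted. The remaining tree $S^*$ has no leaves and is $(e_s/2)$-bushy. Put $E=[S^*]$.

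Let $X\in E$. Applying (2.1) to successive blocks gives $K(X\upharpoonright\ell_k)\ge s\ell_k-O(k^2)$. If $\ell_k\le n<\ell_{k+1}$, then $\ell_{k+1}\le4n+1$, and so
$$K(X\upharpoonright n)\ge K(X\upharpoonright\ell_{k+1})-(\ell_{k+1}-n)-O(k)\ge(1-4\eta^2)n-o(n).$$
Together with Lemma 3.7, this proves (1).

Let $\mu$ be the distribution of the random walk on $S^*$. Each node of level $k+1$ has measure at most $2^{k+1-s\ell_{k+1}}$. For a string $w$ of length $n\in[\ell_k,\ell_{k+1})$, it follows that
$$\mu([w])\le2^{\ell_{k+1}-n}\,2^{k+1-s\ell_{k+1}}\le2^{-(1-4\eta^2)n+o(n)}.$$
The mass distribution principle gives (2).

For (3), we use McDiarmid's inequality [15]. Suppose that a function on $\{0,1\}^N$ changes by at most 1 when one bit is changed. Then, under the uniform distribution, it exceeds its mean by at least $t\ge0$ with probability at most $\exp(-2t^2/N)$. The same bound holds for deviations below the mean.

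Apply this to the Hamming distance from a set $U\subseteq\{0,1\}^N$ with $|U|\ge2^{sN-1}$, where $\eta^2N\ge1$. If $d$ is the mean distance, the lower tail bound gives
$$2^{-\eta^2N-1}\le\exp(-2d^2/N).$$
Hence $d\le\eta N$. By the upper tail bound, the distance exceeds $2\eta N$ with probability at most $\exp(-2\eta^2N)$.

Given $R$, build $X$ one block at a time. From the current node $\sigma$ of level $k$, move to the first child $\sigma u\in S^*$ for which $u$ is as close as possible to the corresponding block of $R$. The node $\sigma$ depends only on earlier blocks of $R$, so the estimate above applies with $N=4^k$ for all large $k$.

By the Borel–Cantelli lemma, almost surely all but finitely many blocks need at most $2\eta4^k$ changes. For $\ell_k\le n<\ell_{k+1}$, the number of changes before position $n$ is then at most $2\eta\ell_{k+1}+O(1)\le8\eta n+O(1)$. ∎

## 4 Reversible Sequences and Data Processing Inequalities

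In this section, we determine how mutual dimension behaves under arbitrary reductions from a reversible sequence. The following lemma is due to Case [3, Corollary 3.9]. We include a short proof.

**Lemma 4.1.** *If $Z$ is computable from $X$ with use at most $\alpha(n+1)$, where $\alpha\ge1$, then, for all $Y$,*
$$mdim(Z:Y)\le\alpha\cdot mdim(X:Y)\quad\text{and}\quad Mdim(Z:Y)\le\alpha\cdot Mdim(X:Y).$$

*Proof.* For large $N$, let $n=\lfloor N/\alpha\rfloor-1$. By (2.2),
$$I(Z\upharpoonright n:Y\upharpoonright n)\le I(X\upharpoonright N:Y\upharpoonright N)+O(\log N).$$
As $N\to\infty$, the number $n$ takes every large value and $N/n\to\alpha$. Divide by $n$ and take lower and upper limits. ∎

For a reversible reduction from a sequence of positive dimension, use, yield, and complexity have the same order of growth, up to a logarithmic term.

**Lemma 4.2.** *Suppose that $dim(X)>0$ and that $\Gamma,\Psi$ witness that $Z$ is reversibly reducible to $X$. Then any two of the functions*
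$$\gamma^X_{use}(n)+\log(n+2),\qquad\psi^Z_{yield}(n)+\log(n+2),\qquad K(Z\upharpoonright n)+\log(n+2)$$
*are within a constant factor of each other.*

*Proof.* By (1.1), the first is at most a constant multiple of the second.

Let $y=\max\{\psi^Z_{yield}(n)-1,0\}$, and fix $0<d<dim(X)$. Since $X\upharpoonright y$ is computable from $Z\upharpoonright n$ and $y$,
$$dy-O(1)\le K(X\upharpoonright y)\le K(Z\upharpoonright n)+O(\log(y+2)).$$
Thus $y=O(K(Z\upharpoonright n)+1)$, which bounds the second function by a multiple of the third.

Finally, $Z\upharpoonright n$ is computable from $n$ and $X\upharpoonright\gamma^X_{use}(n)$. Hence $K(Z\upharpoonright n)\le2\gamma^X_{use}(n)+O(\log(n+2))$, which bounds the third by a multiple of the first. ∎

**Theorem 4.3.** *Let $X$ be reversible, and let $Z\le_T X$. Then $Z$ is computable from $X$ with linear use. If $dim(Z)>0$, then $X$ is also computable from $Z$ with linear use.*

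*Proof.* We may assume that $Z$ is noncomputable. Take $\Gamma,\Psi$ as in (1.1). Since $K(Z\upharpoonright n)=O(n+1)$, Lemma 4.2 shows that the use of $\Gamma^X$ is linear.

If $dim(Z)>0$, the same lemma gives a $\beta>0$ such that $\psi^Z_{yield}(n)>\beta n$ for all large $n$. For large $n'$, the computation $\Psi^Z(n')$ therefore reads at most the first $\lceil n'/\beta\rceil$ bits of $Z$. ∎

Lemma 4.1 and Theorem 4.3 give the data processing inequalities and their reverses.

**Theorem 4.4.** *Let $X$ be reversible, and let $Z\le_T X$. There is an $\alpha\ge1$ such that, for all $Y\in\mathbf C$,*
$$mdim(Z:Y)\le\alpha\cdot mdim(X:Y)\quad\text{and}\quad Mdim(Z:Y)\le\alpha\cdot Mdim(X:Y).$$
*If $dim(Z)>0$, then $\alpha$ can be chosen so that also, for all $Y\in\mathbf C$,*
$$mdim(X:Y)\le\alpha\cdot mdim(Z:Y)\quad\text{and}\quad Mdim(X:Y)\le\alpha\cdot Mdim(Z:Y).$$

The hypothesis $dim(Z)>0$ is necessary for the reverse inequality for $mdim$, as one sees by taking $Y=X$. Since mutual dimension is symmetric, we may also process both sequences.

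**Corollary 4.5.** *Let $X$ and $Y$ be reversible, and let $A\le_T X$ and $B\le_T Y$ have positive dimension. Then $mdim(A:B)=0$ if and only if $mdim(X:Y)=0$, and likewise for $Mdim$.*

Lemma 4.2 also shows that any two outputs of one reversible sequence share information that can be written down explicitly.

**Corollary 4.6.** *Let $X$ be reversible, and let $A,B\le_T X$. There is a $\beta>0$ such that, for every $n\ge2$, some prefix $w$ of $X$ satisfies*
$$K(w\mid A\upharpoonright n)+K(w\mid B\upharpoonright n)=O(\log n)$$
*and*
$$K(w)\ge\beta\min\{K(A\upharpoonright n),K(B\upharpoonright n)\}-O(\log n).$$
*In particular, if $A$ and $B$ have positive dimension, then $mdim(A:B)>0$.*

*Proof.* If $A$ or $B$ is computable, take $w=\lambda$. Otherwise, let $w$ be the shorter of the two prefixes of $X$ that the reverse functionals recover from $A\upharpoonright n$ and $B\upharpoonright n$. By Lemma 4.2, $|w|=O(n)$, so its length can be specified with $O(\log n)$ bits. This gives the first estimate. The second follows from Lemma 4.2 and $dim(X)>0$. The last assertion follows from (2.2) with $u'=w'=w$. ∎

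## 5 Limits on Data Processing Inequalities for Unbounded Reductions

We now show that the restrictions in our results are necessary. We use Muchnik's theorem [16]: for strings $u,w$ of length at most $N$, there is a string $p$ such that
$$|p|\le K(u\mid w)+O(\log N),\qquad K(p\mid u)=O(\log N),\qquad K(u\mid p,w)=O(\log N).$$
The last relation gives $K(u\mid w)\le K(p\mid w)+O(\log N)$. Consequently,
$$K(p)=K(u\mid w)+O(\log N)\quad\text{and}\quad I(w:p)=O(\log N).\tag{5.1}$$

**Lemma 5.1.** *Let $X,Z\in\mathbf C$ and $\beta>0$. Suppose that there are integers $1\le r_t\le n_t$, with $n_t\to\infty$ and $r_t\to r\in[1,\infty]$, such that*
$$K(Z\upharpoonright n_t\mid X\upharpoonright r_tn_t)\ge\beta n_t\qquad\text{for all }t.$$
*Then some $Y$ satisfies $Mdim(Z:Y)\ge\beta/3$ and $Mdim(X:Y)\le1/r$, where $1/\infty=0$.*

*Proof.* Let $p_t$ be given by Muchnik's theorem for $u=Z\upharpoonright n_t$ and $w=X\upharpoonright r_tn_t$. Passing to a subsequence, assume that $n_t\ge4$, $|p_t|\le2n_t$, and $n_{t+1}\ge2^{n_t}$. Let $Y$ contain $p_t$ starting at position $n_t$, for each $t$, and zeros elsewhere.

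Both $Z\upharpoonright3n_t$ and $Y\upharpoonright3n_t$ determine $p_t$ with $O(\log n_t)$ further bits. By (2.2) and (5.1), their mutual information is at least $\beta n_t-O(\log n_t)$. Hence $Mdim(Z:Y)\ge\beta/3$.

For $n_t\le n<n_{t+1}$, we have $K(Y\upharpoonright n\mid p_t)=O(\log n)$, since the earlier blocks lie within the first $3\log n_t$ positions. If $n\le r_tn_t$, then (2.2) and (5.1) give
$$I(X\upharpoonright n:Y\upharpoonright n)=O(\log n).$$
If $n>r_tn_t$, then
$$I(X\upharpoonright n:Y\upharpoonright n)\le K(p_t)+O(\log n)\le n/r_t+O(\log n).$$
Thus $Mdim(X:Y)\le1/r$. ∎

**Theorem 5.2.** *Let $X\in\mathbf C$.*

1. *If $Dim(X)>0$, then, for every $\alpha\ge1$, there are $Z\le_T X$ and $Y$ such that $Mdim(Z:Y)>\alpha\cdot Mdim(X:Y)$.*
2. *If $Dim(X)=1$, then there are $Z\le_T X$ and $Y$ such that $Mdim(X:Y)=0<Mdim(Z:Y)$.*

*In particular, every reversible sequence has strong dimension less than 1.*

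*Proof.* For (1), let $d=Dim(X)$, and fix an integer $r>9\alpha/d$. For infinitely many $n$,
$$K(X\upharpoonright2rn)\ge1.8\,drn\quad\text{and}\quad K(X\upharpoonright rn)\le1.1\,drn.$$
For these $n$, we have $K(X\upharpoonright2rn\mid X\upharpoonright rn)\ge0.7\,drn-O(\log n)$.

Split $X$ into $2r$ subsequences according to position modulo $2r$. Their first $n$ bits together determine $X\upharpoonright2rn$. One of them, say $Z$, therefore satisfies $K(Z\upharpoonright n\mid X\upharpoonright rn)\ge dn/3$ for infinitely many $n$. Lemma 5.1 gives a $Y$ with
$$Mdim(Z:Y)\ge d/9>\alpha/r\ge\alpha\cdot Mdim(X:Y).$$

For (2), let $v(j)$ be the exponent of 2 in the integer $j\ge1$. Put $Z[0]=Z[1]=0$ and
$$Z[2^j+i]=X[2^{j+v(j)}+i]\qquad(j\ge1,\ 0\le i<2^j).$$
Fix $v\ge1$. The lengths $L_j=2^{j+v}+2^j$ with $v(j)=v$ form a geometric progression. Choose lengths $N\to\infty$ with $K(X\upharpoonright N)\ge N-o(N)$, and for each take the largest such $L_j\le N$. Then
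$$K(X\upharpoonright L_j)\ge K(X\upharpoonright N)-(N-L_j)-O(\log N)\ge L_j-o(2^j).$$
The strings $X\upharpoonright2^{j+v}$ and $Z\upharpoonright2^{j+1}$ determine $X\upharpoonright L_j$. Along these $j$, it follows that
$$K(Z\upharpoonright2^{j+1}\mid X\upharpoonright2^{j+v})\ge2^j-o(2^j).$$
Thus, for every $v\ge1$, there are infinitely many $n$ with $K(Z\upharpoonright n\mid X\upharpoonright2^{v-1}n)\ge n/3$. Apply Lemma 5.1 with $r_v=2^{v-1}\to\infty$.

The final assertion follows from (2) and Theorem 4.4. ∎

Lastly, the logarithmic term in (1.1) has the smallest possible order.

**Theorem 5.3.** *If $dim(X)>0$, then there is a $Z\equiv_T X$ for which no functionals with $\Gamma^X=Z$ and $\Psi^Z=X$ satisfy*
$$\gamma^X_{use}(n)\le C\,\psi^Z_{yield}(n)+o(\log n)$$
*for any constant $C$.*

*Proof.* Let $m_k$ be the integer whose binary expansion is 1 followed by $X\upharpoonright k!$, and let
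$$Z=0^{m_1}1\,0^{m_2}1\cdots.$$
Then $Z\equiv_T X$. Suppose that $\Gamma$, $\Psi$, and $C$ are as in the statement.

Let $z$ be the prefix of $Z$ ending with its $(k-1)$st 1, and let $N=|z|+m_k$. Then $K(z)=O((k-1)!)$ and $\log N=O(k!)$. Since $Z\upharpoonright N\sqsubseteq z0^\infty$, every $y<\psi^Z_{yield}(N)$ satisfies $X\upharpoonright y=\Psi^{z0^\infty}(y)$. Hence
$$K(X\upharpoonright y)\le K(z)+O(\log(y+2)).$$
Because $dim(X)>0$, this implies $\psi^Z_{yield}(N)=O((k-1)!)$. The assumed bound now gives
$$t=\max_{n\le N}\gamma^X_{use}(n)=o(k!).$$

Given $z$ and $X\upharpoonright t$, simulate $\Gamma^X(n)$ for $n=|z|+1,|z|+2,\ldots$. Stop when a computation either queries a position at least $t$ or outputs a string ending in 1. This first happens at $n=N+1$. We thereby recover $m_k$, and hence $X\upharpoonright k!$. Therefore $K(X\upharpoonright k!)=o(k!)$, which contradicts $dim(X)>0$. ∎
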